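# A Short Proof of the Generalization Bound for Neural Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Controlled Differential Equations (NCDEs) predict an outcome from a time series observed at uneven times. Bleistein and Guilloux (2024) bounded their generalization error through the continuity of the CDE flow, covering numbers, Dudley's integral and Rademacher complexity. We prove their main theorem, with its explicit constants, using none of these tools. One perturbation estimate shows that if some parameter overfits, then so does a definite fraction of the parameter set. Hoeffding's lemma, integrated over that set, limits how large this overfitting can be. The argument also gives a sharper bound, valid for every sample size. Along the way we correct two slips in the printed statement and make its large-sample condition explicit.

## 1 Introduction

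Clinical records, sensor readings and market prices rarely arrive at regular intervals. NCDEs (Kidger et al., 2020) handle such data by letting the increments of the series move a latent state, whose final value gives the prediction.

**Our setup.** We observe $n$ independent labelled series on a common grid $D$ and fit an NCDE with norm-constrained weights. The main theorem of Bleistein and Guilloux (2024, Theorem 4.1), cited below as [BG], bounds the gap between the expected and empirical risks of the fitted model. Up to logarithms, the bound is the square root of the number of parameters divided by $n$, times a bound on the predictions. We look for the most direct proof of this inequality.

**Contribution.** Our proof has two steps: an induction along the forward pass, and a volume comparison inside the parameter set. The only results we import are Hoeffding's lemma and McDiarmid's inequality. A short calculation then recovers the constants of [BG]. Each point where our statement departs from the printed one is recorded in Section 4 and discussed in Appendix C.

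**Overview.** Earlier work is discussed in Section 2 and the model is defined in Section 3. Section 4 contains the statements. The entire proof is in Appendix B.

## 2 Related works

**Generalization bounds.** The proof in [BG] adapts the covering arguments of Bartlett et al. (2017) and Chen et al. (2020), and we know of no other proof of this theorem. The nearest argument for a different model is due to Marion (2023). For ResNets with static inputs, he works directly on the discrete recursion and uses an $\varepsilon$-net (see also Bach, 2024, Section 4.4). We likewise stay in discrete time, but construct no net. Table 1 compares our steps with those of [BG].

Hanson and Raginsky (2024) treat neural ODEs through Chen–Fliess series, and Huang et al. (2026) treat ResNets through a refined contraction inequality. Gusev et al. (2026) study the information lost by sampling the input of a fixed NCDE, which is a separate question.

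| Step | [BG] | This article |
|---|---|---|
| Dependence on the weights | Grönwall lemmas, variation of solutions, continuity of the flow | Induction on the forward pass |
| Size of the class | Covering number of each weight block | Determinant of a dilation |
| Expected deviation | Symmetrization, contraction, Dudley's integral | Hoeffding's lemma |
| Confidence term | McDiarmid's inequality | McDiarmid's inequality |

*Table 1: Ingredients of the two proofs, including those used through citations.*

**Origin of the ideas.** Shrinking a convex set towards an optimizer and comparing volumes is the device of Blum and Kalai (1999) for universal portfolios, used for general convex sets by Hazan et al. (2007). Its statistical counterpart is the PAC-Bayes bound with a uniform prior (Alquier, 2024, Section 4.3). Measuring each perturbation relative to the size of its layer follows Neyshabur et al. (2018). Our part is to combine these known ideas into a short proof of the NCDE bound.

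## 3 Learning with Controlled ResNets

### 3.1 NCDEs on sampled paths

Norms are Euclidean for vectors and Frobenius for matrices. Fix a grid $D=\{0=t_0<\dots<t_K=1\}$ with largest gap $|D|$.

**Assumption 1.** Each series $\mathbf x^D=(x_{t_0},\dots,x_{t_K})$ samples an $L_x$-Lipschitz path $x:[0,1]\to\mathbb R^d$ with $\|x_0\|\le B_x$.

**Neural vector fields.** Let $\sigma$ be $L_\sigma$-Lipschitz with $\sigma(0)=0$, applied entrywise. For $z\in\mathbb R^p$, set $\mathbf G_\psi(z)=u_q$, where
$$u_0=z,\qquad u_j=\sigma(\mathbf A_ju_{j-1}+\mathbf b_j),\quad j=1,\dots,q.$$
Here $\psi=(\mathbf A_j,\mathbf b_j)_{j\le q}$. We have $u_j\in\mathbb R^p$ for $j<q$, while $u_q\in\mathbb R^{pd}$ is read as a $p\times d$ matrix.

**Definition 3.1.** The NCDE with parameter $\theta=(\Phi,v,\mathbf U,\psi)$ and fill-forward input predicts $f_\theta(\mathbf x^D)=\Phi^\top z_K$, where
$$z_0=\sigma(\mathbf Ux_0+v),\qquad z_k=z_{k-1}+\mathbf G_\psi(z_{k-1})(x_{t_k}-x_{t_{k-1}}).$$
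This recursion is also called a controlled ResNet.

**The parameter set.** Let $\Theta$ be the product of the balls
$$\|\Phi\|\le B_\Phi,\quad \|v\|\le B_v,\quad \|\mathbf U\|\le B_{\mathbf U},\quad \|\mathbf A_j\|\le B_{\mathbf A},\quad \|\mathbf b_j\|\le B_{\mathbf b},$$
with positive radii. The bound of [BG] treats the groups $(\Phi,v)$ and $(\mathbf U,\psi)$ separately. Their dimensions are
$$P_1=2p,\qquad P_2=(q-1)p(p+1)+dp(p+2),$$
and we put $P=P_1+P_2$. Call $\theta,\theta'\in\Theta$ *$(\alpha,\beta)$-close* if each block of the first group differs by at most $\alpha$ times its radius, and each block of the second by at most $\beta$ times its radius.

Put $\gamma=L_\sigma B_{\mathbf A}$. One layer maps a vector of norm $s$ to a vector of norm at most $T(s)=\gamma s+L_\sigma B_{\mathbf b}$. The $q$-th iterate of $T$ is
$$T^q(s)=as+\kappa,\qquad a=\gamma^q,\qquad \kappa=L_\sigma B_{\mathbf b}\sum_{j=0}^{q-1}\gamma^j .$$
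The constant $\kappa$ is written $\kappa_\Theta(\mathbf 0)$ in [BG]. With $h_k=L_x(t_k-t_{k-1})$, define
$$\Pi_k=\prod_{i=1}^k(1+ah_i),\qquad \Pi=\Pi_K\le\min\big\{e^{aL_x},(1+aL_x|D|)^K\big\},$$
and
$$c=L_\sigma(B_{\mathbf U}B_x+B_v)+\kappa L_x,\qquad M=B_\Phi\Pi c,\qquad N=B_\Phi\Pi\big[L_\sigma B_{\mathbf U}B_x+qL_x(ac+\kappa)\big].$$

**Lemma 3.2.** *On every series satisfying Assumption 1, $|f_\theta|\le M$ for all $\theta\in\Theta$. If $\theta,\theta'$ are $(\alpha,\beta)$-close, then $|f_\theta-f_{\theta'}|\le2\alpha M+\beta N$.*

### 3.2 The learning problem

Given i.i.d. pairs $(y^i,\mathbf x^{D,i})_{i\le n}$, the two risks are
$$\mathcal R^D(f)=\mathbb E\,\ell(y,f(\mathbf x^D)),\qquad \mathcal R_n^D(f)=\frac1n\sum_{i=1}^n\ell(y^i,f(\mathbf x^{D,i})).$$
Let $\hat f^D$ minimize $\mathcal R^D_n$ over $\{f_\theta:\theta\in\Theta\}$. We write $\Delta(\theta)=\mathcal R^D(f_\theta)-\mathcal R^D_n(f_\theta)$.

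**Assumption 2.** The loss $\ell$ is measurable. For every label $y$ and all values $u,u'$ predicted by the class, $0\le\ell(y,u)\le M_\ell$ and $|\ell(y,u)-\ell(y,u')|\le L_\ell|u-u'|$.

Both assumptions are those of [BG] and remain in force throughout. We fix $\delta\in(0,1)$.

## 4 A Generalization Bound for NCDEs

We first recall the constants of [BG, Lemma 3.3, Theorem 4.1, Appendices D.3 and D.7]. The bound on the predictions is
$$M^D_\Theta=B_\Phi(1+aL_x|D|)^K\big[L_\sigma(B_{\mathbf U}B_x+B_v)+\max\{1,L_\sigma\}\,\kappa L_x\big]\ \ge M.$$
It confines the latent states to a ball of radius $r=M^D_\Theta/B_\Phi$, about which we use only that $r\ge c$. The Lipschitz constants are
$$C^D_{\mathbf A}=B_\Phi L_xe^{aL_x}L_\sigma\max_{1\le j\le q}\gamma^{q-j}\,T^{j-1}(r),\qquad C^D_{\mathbf b}=B_\Phi L_xe^{aL_x}L_\sigma\max_{1\le j\le q}\gamma^{q-j},$$
$$C_v=B_\Phi L_\sigma e^{\gamma L_x},\qquad C_{\mathbf U}=B_xC_v.$$
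Finally, $C_q=8q+12$ and
$$K_1=\max\{B_\Phi M_\Theta^D,\,B_vC_v\},\qquad K_2=\max\{B_{\mathbf b}C^D_{\mathbf b},\,B_{\mathbf A}C^D_{\mathbf A},\,B_{\mathbf U}C_{\mathbf U}\},$$
$$U_1=\log(\sqrt n\,C_qK_1),\qquad U_2=\log(\sqrt{np}\,C_qK_2),\qquad U_3=\log(\sqrt{ndp}\,C_qK_2),$$
$$H=2p\,U_1+(q-1)p(p+1)\,U_2+dp(p+2)\,U_3.$$
When $q=1$, $U_2$ is absent from $H$ and may be replaced by $U_3$ everywhere below.

**Theorem 4.1.** *Let $n$ be large enough that*
$$\min\{U_1,U_2\}\ge\max\Big\{\log2,\ \tfrac1{200}\log(1/M^D_\Theta)\Big\}.\tag{1}$$
*Then, with probability at least $1-\delta$,*
$$\mathcal R^D(\hat f^D)-\mathcal R^D_n(\hat f^D)\le\frac{24M^D_\Theta L_\ell}{\sqrt n}\sqrt H+M_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{2}$$
*If we assume only $U_1,U_2\ge0$, the same holds with the first term replaced by $L_\ell\,(2M^D_\Theta\sqrt H+3)/\sqrt n$.*

**Remark 4.2 (Sample size).** The statement in [BG] has no condition on $n$, but it is false without one (Appendix C.1). Its proof takes $\eta=n^{-1/2}$ "small enough", which amounts to the threshold $\log 2$ in (1).

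Our second threshold matters only when $M^D_\Theta<2^{-200}$. It absorbs an additive remainder that the proof in [BG] also produces and then omits. Between the two thresholds we claim only the form with the remainder, which is still smaller than what that proof yields (Appendix C.2). If $B_\Phi L_\sigma\min\{B_v,B_{\mathbf U}B_x\}\ge1/10$, then (1) holds for every $n\ge1$.

**Remark 4.3 (Two slips).** The printed theorem subtracts the empirical risk $\mathcal R_n$ on continuous paths, whereas its proof concerns $\mathcal R^D_n$. Also, the printed $M^D_\Theta$ has $L_\sigma$ in place of $\max\{1,L_\sigma\}$. The two versions agree when $L_\sigma\ge1$, in particular for ReLU and tanh. Appendix C.1 shows that neither slip can be left as it is.

The theorem follows from the next estimate, which holds for every $n\geq1$.

**Proposition 4.4.** *Fix $\alpha,\beta\in(0,1]$ and put $V=P_1\log(1/\alpha)+P_2\log(1/\beta)$. With probability at least $1-\delta$,*
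$$\max_{\theta\in\Theta}\Delta(\theta)\le4L_\ell(2\alpha M+\beta N)+L_\ell M\sqrt{\frac{2V}{n}}+M_\ell\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{3}$$

**Remark 4.5 (A sharper form).** The definitions give $N\le q(1+aL_x)M$. Put $\Lambda=2+q(1+aL_x)$ and take $\alpha=\beta=1/(4\Lambda\sqrt n)$. The first two terms of (3) then sum to at most
$$\frac{L_\ell M}{\sqrt n}\Big(1+\sqrt{2P\log(4\Lambda\sqrt n)}\Big).$$
Here the radicand grows like $\log(aL_x)$, whereas $H$ grows linearly in $aL_x$ because $K_2$ contains the factor $e^{aL_x}$.

**Outline of the proof.** Shrink $\Theta$ towards the parameter that overfits most. By Lemma 3.2, every point of the small copy overfits almost as much, and the copy occupies a fraction $e^{-V}$ of the volume. The maximum is therefore controlled by an exponential average over $\Theta$, whose expectation can be bounded one parameter at a time. Subtracting the loss of the zero predictor beforehand makes the complexity term scale with $L_\ell M$ rather than $M_\ell$.

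## 5 Conclusion

The generalization bound for NCDEs follows from the stability of the forward pass and the convexity of the parameter set. Since the trained model sees only finitely many increments, no theory of differential equations is needed for it. The separate analysis of sampling and approximation biases in [BG, Section 5] does involve continuous paths, and is not treated here.

## A Mathematical background

**Lemma A.1 (Hoeffding, 1963).** *If $X_1,\dots,X_n$ are i.i.d. with $|X_i|\le s$, then for all $\lambda>0$,*
$$\mathbb E\exp\Big(\lambda\Big(\mathbb EX_1-\frac1n\sum_iX_i\Big)\Big)\le\exp\Big(\frac{\lambda^2s^2}{2n}\Big).$$

**Lemma A.2 (McDiarmid, 1989).** *Let $F$ be a measurable function of $n$ independent variables that changes by at most $s/n$ when one variable is changed. Then $F\le\mathbb EF+s\sqrt{\log(1/\delta)/(2n)}$ with probability at least $1-\delta$.*

## B Proof of the Generalization Bound

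### B.1 Proof of Lemma 3.2

Primes denote quantities computed with $\theta'$.

**Through the layers.** Feed $z$ to $\mathbf G_\psi$ and $z'$ to $\mathbf G_{\psi'}$. We have $\|u_j\|\le T(\|u_{j-1}\|)\le T^j(\|z\|)$. The identity
$$\mathbf Au+\mathbf b-\mathbf A'u'-\mathbf b'=\mathbf A'(u-u')+(\mathbf A-\mathbf A')u+(\mathbf b-\mathbf b')$$
gives $\|u_j-u_j'\|\le\gamma\|u_{j-1}-u'_{j-1}\|+\beta\,T^j(\|z\|)$. Since $\gamma s\le T(s)$, induction yields
$$\|u_j-u'_j\|\le\gamma^j\|z-z'\|+j\beta\,T^j(\|z\|).$$
At $j=q$, these estimates read
$$\|\mathbf G_\psi(z)\|\le a\|z\|+\kappa,\qquad \|\mathbf G_\psi(z)-\mathbf G_{\psi'}(z')\|\le a\|z-z'\|+q\beta(a\|z\|+\kappa).\tag{4}$$

**Through time.** We have $\|x_{t_k}-x_{t_{k-1}}\|\le h_k$, $\sum_kh_k=L_x$ and $\Pi_k\ge1$. For $C\ge0$, dividing by $\Pi_k$ and summing shows that
$$w_k\le(1+ah_k)w_{k-1}+C\,\Pi_kh_k\ \text{ for all }k\quad\Longrightarrow\quad w_k\le\Pi_k(w_0+CL_x).$$
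By (4), this applies to $w_k=\|z_k\|$ with $C=\kappa$. Hence $\|z_k\|\le\Pi_kc$, and $|f_\theta|\le M$.

Now $a\|z_{k-1}\|+\kappa\le\Pi_k(ac+\kappa)$, so it also applies to $w_k=\|z_k-z'_k\|$, with $C=q\beta(ac+\kappa)$ and $w_0\le L_\sigma(\alpha B_v+\beta B_{\mathbf U}B_x)$. As $L_\sigma B_v\le c$, this gives $B_\Phi\|z_K-z'_K\|\le\alpha M+\beta N$. Therefore
$$|f_\theta-f_{\theta'}|\le\|\Phi-\Phi'\|\,\|z_K\|+B_\Phi\|z_K-z'_K\|\le2\alpha M+\beta N.\qquad\blacksquare$$

### B.2 Proof of Proposition 4.4

Put $Z(\theta)=\Delta(\theta)-\Delta(0)$. It is measurable in the sample and continuous on the compact set $\Theta$. Hence it is jointly measurable, and its maximum is attained and measurable.

**One parameter.** Since $f_0=0$, the variable $Z(\theta)$ is the expectation minus the sample mean of $\ell(y,f_\theta(\mathbf x^D))-\ell(y,0)$. This quantity has absolute value at most $L_\ell M$, so Lemma A.1 gives
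$$\mathbb E\,e^{\lambda Z(\theta)}\le e^{\lambda^2L_\ell^2M^2/(2n)}\qquad(\theta\in\Theta,\ \lambda>0).\tag{5}$$

**Shrinking the parameter set.** Let $\mu$ be the uniform probability measure on $\Theta$. Fix the sample and a maximizer $\theta^*$ of $Z$. Shrink $\Theta$ towards $\theta^*$, by the factor $\alpha$ in the first group of coordinates and by $\beta$ in the second. The image $S$ lies in $\Theta$ because each ball is convex, and
$$\mu(S)=\alpha^{P_1}\beta^{P_2}=e^{-V}.$$
Every point of $S$ is $(2\alpha,2\beta)$-close to $\theta^*$. By Lemma 3.2, each of the two risks differs on $S$ from its value at $\theta^*$ by at most $2L_\ell(2\alpha M+\beta N)$. Thus $Z\ge\max Z-\rho$ on $S$, where $\rho=4L_\ell(2\alpha M+\beta N)$, and so
$$e^{\lambda(\max Z-\rho)-V}\le\int_\Theta e^{\lambda Z(\theta)}\,d\mu(\theta).$$

**Averaging over the sample.** Take expectations, using Jensen's inequality on the left, and Tonelli's theorem with (5) on the right. This gives
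$$\mathbb E\max Z\le\rho+\inf_{\lambda>0}\Big(\frac V\lambda+\frac{\lambda L_\ell^2M^2}{2n}\Big)=\rho+L_\ell M\sqrt{\frac{2V}n}.$$
Since $\mathbb E\Delta(0)=0$, we have $\mathbb E\max\Delta=\mathbb E\max Z$. Changing one observation changes $\max\Delta$ by at most $M_\ell/n$, so Lemma A.2 yields (3). $\blacksquare$

### B.3 Proof of Theorem 4.1

It remains to express (3) in the constants of [BG].

**Comparing the constants.** Put $W=B_\Phi\Pi L_x(ac+\kappa)$. Taking $j=q$ in $C^D_{\mathbf A}$ and $C^D_{\mathbf b}$ gives
$$2K_2\ge B_{\mathbf A}C^D_{\mathbf A}+B_{\mathbf b}C^D_{\mathbf b}\ge B_\Phi L_xe^{aL_x}\,T^q(r)\ge W.$$
Next, $\Pi-1=\sum_kah_k\Pi_{k-1}\le aL_x\Pi$, so $\Pi s\le s+\Pi L_xac$ whenever $0\le s\le c$. Use this with $s=L_\sigma(B_v+B_{\mathbf U}B_x)$ in $M$, and with $s=L_\sigma B_{\mathbf U}B_x$ in $N$:
$$M\le B_\Phi L_\sigma(B_v+B_{\mathbf U}B_x)+W\le K_1+3K_2,$$
$$N\le B_\Phi L_\sigma B_{\mathbf U}B_x+(q+1)W\le(2q+3)K_2=C_qK_2/4.$$

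**Choosing the factors.** Assume $U_1,U_2\ge0$. For $\tau\in(0,1]$, take
$$\alpha=\tau e^{-\max\{U_1,U_2\}},\qquad\beta=\tau e^{-U_2}.$$
Since $C_q\ge20$, the bounds on $M$ and $N$ give $8\alpha M\le2\tau/\sqrt n$ and $4\beta N\le\tau/\sqrt n$. Since $P_1\le P_2$ and $P_1U_1+P_2U_2\le H$, we also have $V\le2H+P\log(1/\tau)$. The first two terms of (3) therefore sum to at most
$$\frac{L_\ell}{\sqrt n}\Big(3\tau+M^D_\Theta\sqrt{4H+2P\log(1/\tau)}\Big).\tag{6}$$
The choice $\tau=1$ proves the last assertion of the theorem.

Under (1), choose $\tau=\min\{1,M^D_\Theta\}$. Then $P\log(1/\tau)\le200H$ and $H\ge P\log2>1$. Hence (6) is at most $(3+\sqrt{404})\,M^D_\Theta L_\ell\sqrt{H/n}$. As $3+\sqrt{404}<24$, this proves (2). $\blacksquare$

## C Supplementary Elements

This appendix supports Remarks 4.2 and 4.3. It is not used in the proof.

### C.1 Why the printed statement needs amending

Take $p=d=q=1$, $D=\{0,1\}$, $x_t=t$, $\sigma(s)=L_\sigma s$ and $\ell(y,u)=|y-u|$. Unless specified otherwise, $L_\sigma$, $L_x$, $B_x$ and all radii equal $1$.

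**The empirical risk.** Let $y=5$. The prediction $\Phi(v+\mathbf Av+\mathbf b)$ has maximum $3$, attained exactly when $\mathbf A=1$ and $\Phi=v=\mathbf b=\pm1$. On the continuous path the state solves $\dot z=\mathbf Az+\mathbf b$, and these parameters predict $2e-1$. Hence $\mathcal R^D(\hat f^D)-\mathcal R_n(\hat f^D)=2e-4>0$ for every $n$, while the right side of (2) tends to $0$.

For the next two examples, let $n=1$ and $y=\pm m$ with equal probabilities. The class will contain the predictions $\pm m$. The minimizer then reproduces the observed label, and its generalization error is always $m$. Letting $\delta\to1$ in (2) would give
$$m\le24M^D_\Theta\sqrt H.\tag{7}$$

**The sample size.** Let $B_\Phi=m$. As $m$ runs over $(0,\infty)$, $H$ moves continuously from $-\infty$ to $+\infty$. The bound is undefined when $H<0$, and (7) fails when $H=0$.

**The factor $L_\sigma$.** Let $B_\Phi=B_{\mathbf b}=m$ and $L_\sigma=1/m$. The parameters $v=0$, $\mathbf b=\pm m$, $\Phi=m$ predict $\pm m$. Yet the printed value of $M_\Theta^D$ is $3(1+1/m)$, and the $U_i$ are of order $\log m$. With that value, (1) holds and (7) fails for large $m$.

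### C.2 The additive remainder

The Rademacher bound of [BG, Proposition 4.2] contains a term $4/n$ that does not appear in their Theorem 4.1. Moreover, the entropy bound behind it (Bartlett et al., 2017, Lemma A.5) measures covers in the Euclidean norm of $\mathbb R^n$. The logarithms $U_i$ come from a uniform cover of radius $n^{-1/2}$, which has Euclidean radius $1$, so the corresponding remainder is $4/\sqrt n$.

That argument therefore leaves at least $4L_\ell/\sqrt n$ in addition to the right side of (2). The last assertion of Theorem 4.1 is stronger, and it holds whenever that argument applies.
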